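\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{A Short Stability Proof for Output-Feedback Stabilizing Policy Iteration with Matrix Tests and Small Reconstruction Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the theorem of Li and Dong on output-feedback stabilizing policy iteration. For a controllable and observable discrete-time linear system whose data satisfy their rank condition, every gain returned by the algorithm is shown to be stabilizing, whatever the initial gain. As in the original argument, the tests in the algorithm must hold for all vectors, and the state reconstruction error in the data must be zero or sufficiently small. Two examples show that neither condition can be dropped. For nonzero error, the threshold depends on the number of iterations, and finitely many initial scales are excluded. The proof rests on two observations. The step-size test turns the current value matrix into a Lyapunov certificate for the next iterate, and any mode that this certificate misses is a mode of the stable input-output filter.
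\end{abstract}

\section{Introduction}
Policy iteration (PI) for linear quadratic control must be started from a stabilizing gain \cite{hewer}. When the model is unknown, such a gain can be sought by first damping the system and then removing the damping step by step. For state feedback, this has been done with discount factors \cite{lamperski,perdomo}, with a homotopy \cite{homotopy}, and with scale factors \cite{pang,damping}. When only outputs are measured, the state can be replaced by filtered inputs and outputs \cite{rizvi,chen}.

Li and Dong \cite{source} combined the two techniques in an output-feedback stabilizing PI (SPI) algorithm for discrete-time (DT) systems. Their main result, \cite[Thm.~1]{source}, states that the learned gain stabilizes the plant. Its proof uses five lemmas and compares each learned iterate with a state-feedback iterate. It imports the state-feedback SPI theorem from \cite{damping}, and a reconstruction lemma and an error theorem from \cite{chen}. The step size is justified by an auxiliary Lyapunov equation together with the stability and monotonicity theorem of \cite{hewer}. The closest state-feedback proofs, \cite[Thm.~5]{pang} and \cite[Thm.~2]{damping}, take the same route.

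Recent work treats the filter state as the state of an ancillary system. This viewpoint is developed in \cite{linlinhuang} for continuous time and in \cite{linhuang} for DT systems; see also \cite{xie}. In \cite{qchen}, stabilizability and detectability of such a system are established in order to apply a convergence theorem for value iteration. We adopt the viewpoint, but need no Riccati or PI theory. The contributions are as follows:

(1). The stability analysis is reduced to one chain of matrix inequalities, \eqref{chain}, and one eigenvector test, Lemma~\ref{L3}. The comparison iteration, the auxiliary Lyapunov equation and all the imported theorems are removed. Beyond linear algebra, only pole placement and the series solution of a Lyapunov equation are used.

(2). The proof covers every initial gain, as the algorithm allows. The comparison in \cite{source} applies only to initial gains that factor through the plant state.

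(3). Two conditions used informally in \cite{source} are made precise, and examples show that they cannot be dropped: the tests are matrix inequalities, and the reconstruction error is small. Nonzero error is treated by a limit argument, for each fixed number of iterations and all but finitely many initial scales.

The individual tools are classical. The improvement inequality underlies \cite{hewer} and appears at a fixed scale in \cite[Lem.~2]{pang}. The eigenvector test is the textbook proof of Lyapunov's theorem under detectability. The extraction of a static gain from a dynamic controller is in the spirit of \cite{kpr}.

{\it Notations:} $\otimes$ is the Kronecker product, $\rho(\cdot)$ the spectral radius, $\sigma_{\min}(\cdot)$ the least singular value, and $\|\cdot\|$ the Euclidean or induced norm. A matrix is Schur if its spectral radius is below one. The vector $\mathrm{vecv}(z)$ lists the monomials $z_iz_l$ with $i\le l$, and $v^*$ is the conjugate transpose of $v$.

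\section{Problem and Preliminaries}

\subsection{Problem Formulation}
Consider the DT system
\begin{equation}\label{plant}
x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),
\end{equation}
where $x\in\mathbb{R}^n$, $u\in\mathbb{R}^m$ and $y\in\mathbb{R}^p$. The matrices are unknown and $x$ is not measured. Let $M_r\in\mathbb{R}^{n\times n}$ be a Schur companion matrix and $b=[0,\ldots,0,1]^\top$, with $(M_r,b)$ in controllable canonical form. The controller runs the filter
\begin{equation}\label{filter}
r(k+1)=Fr(k)+G_uu(k)+G_yy(k),\quad r(0)=0,
\end{equation}
where $F=I_{m+p}\otimes M_r$ and $G=[G_u\ G_y]=I_{m+p}\otimes b$.

{\bf Problem 1.} {\it From input-output data, find $\bar K$ such that $u=-\bar Kr$ stabilizes \eqref{plant} and approaches a state feedback $-Kx$ with}
\begin{equation}\label{goal}
\rho(A-BK)<1.
\end{equation}

Let $z(k)=[r^\top(k),u^\top(k)]^\top$, and let $\cD$ be the matrix with rows $\mathrm{vecv}(z(k))^\top$ for $k_0\le k<k_s$. The assumptions are those of \cite{source}.

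\begin{assumption}\label{A1}
$(A,B)$ is controllable and $(A,C)$ is observable.
\end{assumption}
\begin{assumption}\label{A2}
$\cD$ has full column rank.
\end{assumption}

\subsection{Preliminaries on Output-Feedback SPI}
We recall the algorithm of \cite{source}, writing $\gamma_j$ for its cumulative scale $\tilde\beta+\alpha^0+\cdots+\alpha^j$. Fix $Q\succ0$, $R\succ0$ and $0<\delta<1$.

({\it Policy Evaluation:}) Given a scale $\gamma$, a gain $\bar K$ and a symmetric weight $\bar Q_c$, impose at each sample
\begin{equation}\label{reg}
\begin{aligned}
&r^\top Pr-\gamma^2r_+^\top Pr_+\\
&\quad+\gamma^2\big[2r^\top Y_1+(u-\bar Kr)^\top Y_2\big](u+\bar Kr)\\
&=y^\top Qy+r^\top(\bar Q_c+\bar K^\top R\bar K)r,
\end{aligned}
\end{equation}
where $r_+=r(k+1)$. This is a linear system $\psi\theta=\phi$ in the independent entries $\theta$ of $P=P^\top$, $Y_1$ and $Y_2=Y_2^\top$. The evaluation {\it succeeds} if $\psi$ has full column rank, and it then returns the least-squares solution.

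({\it Policy Improvement:}) From the result $(P^j,Y_1^j,Y_2^j)$, set
\begin{equation}\label{improve}
\bar K^{j+1}=\gamma_j^2(R+\gamma_j^2Y_2^j)^{-1}Y_1^{j\top}.
\end{equation}

({\it Step-Size Test:}) Let $r^\top Wr$, with $W=W^\top$, be the least-squares fit to $y^\top Qy$ over the samples. Put $S^j=W+\bar Q_c+\bar K^{j\top}R\bar K^j$. The next scale must satisfy
\begin{equation}\label{test}
\Big(\frac{\gamma_{j+1}^2}{\gamma_j^2}-1\Big)(P^j-S^{j+1})\preceq(1-\delta)S^{j+1}+\tau I.
\end{equation}
The test of \cite{source} has $\tau=0$. We also allow a tolerance $\tau>0$.

\begin{algorithm}[!h]
\caption{Output-Feedback SPI of \cite{source}}\label{alg}
\begin{algorithmic}[1]
\STATE Choose any $\bar K^0$ and collect data satisfying Assumption~\ref{A2}.
\STATE Lower $\gamma_0\in(0,1)$ until the evaluation of $(\gamma_0,\bar K^0,0)$ succeeds with $P\succeq-\tau I$. Set $\bar Q_c\gets P$ and $j\gets0$.
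\WHILE{$\gamma_j<1$}
\STATE Evaluate $(\gamma_j,\bar K^j,\bar Q_c)$ and compute $\bar K^{j+1}$ by \eqref{improve}.
\STATE Choose any $\gamma_{j+1}>\gamma_j$ satisfying \eqref{test}. Set $j\gets j+1$.
\ENDWHILE
\RETURN $\bar K=\bar K^j$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Equation \eqref{reg} is the Bellman equation of \cite{source} multiplied by $-\gamma^2$. Where the listing in \cite{source} is not explicit, we follow the proof of its Lemma~5. First, every iteration, including $j=0$, is evaluated with the weight $\bar Q_c$. Second, the tests are written there with vectors $r(k),y(k)$ and no range for $k$. That proof applies the step-size test along arbitrary closed-loop trajectories, so we state the tests as inequalities between quadratic forms. Section~\ref{ex1} shows that the theorem is false if only the recorded samples are tested. A strict test in Step~2 is also covered, since we use only that the accepted $P$ satisfies $P\succeq-\tau I$.
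\end{remark}

\section{Output-Feedback SPI Analysis}
This section writes the plant in filter coordinates, identifies the result of the evaluation, and then proves stability.

\subsection{State Reconstruction in Filter Coordinates}
The following facts are known \cite{rizvi,chen,linlinhuang}. A proof is included for completeness.

\begin{lemma}\label{L1}
Under Assumption~\ref{A1}, there are a full row-rank matrix $\bar M$ and a Schur matrix $A_L$ such that, with $w=x-\bar Mr$, $H=C\bar M$ and $\cA=F+G_yH$,
\begin{gather}
r_+=\cA r+G_uu+G_yCw,\qquad w_+=A_Lw,\label{rw}\\
y=Hr+Cw,\qquad \bar M\cA=A\bar M,\qquad \bar MG_u=B.\label{inter}
\end{gather}
\end{lemma}

{\it Proof.} Choose $L$ such that $A_L=A-LC$ has the characteristic polynomial of $M_r$. The matrix $[G,FG,\ldots,F^{n-1}G]$ is square and invertible, so the equations $\bar MF^iG=A_L^i[B\ L]$, $0\le i<n$, define $\bar M$. By the Cayley--Hamilton theorem they also hold for $i=n$. Hence $\bar MF=A_L\bar M$ and $\bar MG=[B\ L]$, and substitution gives \eqref{rw} and \eqref{inter}. By \eqref{inter}, the range of $\bar M$ is $A$-invariant and contains that of $B$. By controllability it is $\mathbb{R}^n$. $\Box$

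Fix this $\bar M$. We measure the reconstruction error against the excitation by
\begin{equation}\label{eps}
\varepsilon=\frac{1}{\sigma_{\min}(\cD)}\sum_{k=k_0}^{k_s-1}\|w(k)\|\big(\|z(k)\|+\|w(k)\|\big).
\end{equation}
Since $w(k)=A_L^kx(0)$, we have $\varepsilon=0$ if $x(0)=0$, or if $M_r$ is nilpotent and $k_0\ge n$. For any $x(0)$ and $M_r$, $\varepsilon\to0$ as $k_0\to\infty$, provided the samples and $1/\sigma_{\min}(\cD)$ stay bounded. Smallness of $\varepsilon$ is our precise form of the requirement in \cite{source} that $k_0$ be large.

\subsection{Policy Evaluation Analysis}
Define
\[
\cA_{\bar K}=\cA-G_u\bar K,\qquad S_{\bar K}=H^\top QH+\bar Q_c+\bar K^\top R\bar K.
\]
Call $(\gamma,\bar K)$ {\it regular} if the map $P\mapsto P-\gamma^2\cA_{\bar K}^\top P\cA_{\bar K}$ is invertible on symmetric matrices. Its determinant is a polynomial in $\gamma$ that equals $1$ at $\gamma=0$, so each $\bar K$ excludes only finitely many $\gamma$. For a regular pair, the equations
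\begin{equation}\label{lyap}
\begin{gathered}
P=\gamma^2\cA_{\bar K}^\top P\cA_{\bar K}+S_{\bar K},\\
Y_1=\cA^\top PG_u,\qquad Y_2=G_u^\top PG_u
\end{gathered}
\end{equation}
have a unique solution. If $\gamma\cA_{\bar K}$ is Schur, the pair is regular and
\begin{equation}\label{series}
P=\sum_{i\ge0}\gamma^{2i}(\cA_{\bar K}^i)^\top S_{\bar K}\cA_{\bar K}^i.
\end{equation}

\begin{lemma}\label{L2}
Let Assumptions~\ref{A1} and \ref{A2} hold and $0<\gamma\le1$.

(i). If $\varepsilon=0$, then $W=H^\top QH$. The evaluation succeeds exactly for regular pairs, and it returns the solution of \eqref{lyap}.

(ii). Along a sequence of data sets with $\varepsilon\to0$, we have $W\to H^\top QH$. If also $(\gamma,\bar K,\bar Q_c)$ converges and the limiting pair is regular with $\gamma>0$, then the evaluations eventually succeed and converge to the solution of \eqref{lyap} at the limit.
\end{lemma}

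{\it Proof.} With $r_+=\cA r+G_uu$, the left side of \eqref{reg} becomes the quadratic form
\begin{equation}\label{form}
\begin{aligned}
&r^\top(P-\gamma^2\cA_{\bar K}^\top P\cA_{\bar K})r+\gamma^2\big[2r^\top(Y_1-\cA^\top PG_u)\\
&\qquad+(u-\bar Kr)^\top(Y_2-G_u^\top PG_u)\big](u+\bar Kr).
\end{aligned}
\end{equation}
Let $T\theta$ be its coefficient vector in the monomials $\mathrm{vecv}(z)$, and let $s$ be that of $r^\top S_{\bar K}r$. Then $T\theta=s$ is equivalent to \eqref{lyap}: putting $u=-\bar Kr$ gives the equation for $P$, putting $r=0$ gives $Y_2$, and the remaining term gives $Y_1$. The same argument with zero right side shows that the square matrix $T$ is invertible exactly for regular pairs.

By \eqref{rw}--\eqref{eps}, the data give $\psi=\cD T+E$ and $\phi=\cD s+e$ with $\|E\|,\|e\|\le c\varepsilon\sigma_{\min}(\cD)$. Here $c$ depends only on $Q$ and the matrices in Lemma~\ref{L1}. If $\varepsilon=0$ and $T$ is singular, the evaluation fails. If $\sigma_{\min}(T)>c\varepsilon$, it succeeds, because $\sigma_{\min}(\psi)\ge\sigma_{\min}(\cD)(\sigma_{\min}(T)-c\varepsilon)$. With $\theta_0=T^{-1}s$ we have $\phi-\psi\theta_0=e-E\theta_0$, so its result $\hat\theta$ satisfies
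\[
\|\hat\theta-\theta_0\|\le\frac{c\varepsilon(1+\|\theta_0\|)}{\sigma_{\min}(T)-c\varepsilon}.
\]
Since $T$ and $s$ are continuous in $(\gamma,\bar K,\bar Q_c)$, both claims on the evaluation follow. For $W$, use the same bound with $T=I$, $E=0$ and only the columns $\mathrm{vecv}(r)$ of $\cD$. $\Box$

\subsection{Iteration Step-Size and Stability Analysis}
The cost penalizes $u$ and $y$, which are the only signals that drive the stable filter. A semidefinite certificate is therefore enough.

\begin{lemma}\label{L3}
Let $\gamma>0$, $P\succeq0$ and $\bar Q_c\succeq0$. If $\gamma^2\cA_{\bar K}^\top P\cA_{\bar K}\preceq P-\delta S_{\bar K}$, then $\rho(\cA_{\bar K})<\max\{1,1/\gamma\}$.
\end{lemma}

{\it Proof.} Suppose $\cA_{\bar K}v=\lambda v$ with $v\ne0$ and $|\lambda|\ge1/\gamma$. Then $\delta v^*S_{\bar K}v\le(1-\gamma^2|\lambda|^2)v^*Pv\le0$, so $Hv=0$ and $\bar Kv=0$. Thus $\lambda v=\cA_{\bar K}v=Fv$, and $|\lambda|<1$. $\Box$

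\begin{theorem}\label{T1}
Under Assumptions~\ref{A1} and \ref{A2}, let Algorithm~\ref{alg} start from any $\bar K^0$ and return $\bar K$ after $J$ iterations. Fix $\eta>0$, and suppose that one of the following holds:

(a). $\varepsilon=\tau=0$;

(b). $(\gamma_0,\bar K^0)$ is regular and $\varepsilon+\tau\le\varepsilon^*$, for a suitable $\varepsilon^*>0$ that depends only on the plant, the filter and $(Q,R,\delta,\bar K^0,\gamma_0,J,\eta)$.

Then $u=-\bar Kr$ solves Problem~1. Precisely, the closed loop of \eqref{plant} and \eqref{filter} is exponentially stable, and $\bar M$ has a right inverse $N$ such that $K=\bar KN$ satisfies \eqref{goal} and $u+Kx\to0$ exponentially.

If moreover $\bar K^0=K^0\bar M$ for some $K^0$, for instance $\bar K^0=0$, then $\bar K=K\bar M$ and $u=-Kx+Kw$ in case (a), and $\|\bar K-K\bar M\|<\eta$ in case (b).
\end{theorem}

{\it Proof.} Proof of (a). Write $\cA_j=\cA_{\bar K^j}$. By Lemma~\ref{L2}, $S^j=S_{\bar K^j}$ and each successful evaluation solves \eqref{lyap}. We show by induction that
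\begin{equation}\label{inv}
\rho(\cA_j)<\max\{1,1/\gamma_j\}.
\end{equation}
The matrix accepted in Step~2 is positive semidefinite and solves \eqref{lyap} with the weight $\bar Q_c$ equal to zero. So Lemma~\ref{L3} gives \eqref{inv} for $j=0$.

Suppose \eqref{inv} holds and $\gamma_j<1$. Then $P^j\succeq0$ by \eqref{series}. By \eqref{improve} and \eqref{lyap}, $u=-\bar K^{j+1}r$ minimizes
\begin{equation}\label{greedy}
u^\top Ru+\gamma_j^2(\cA r+G_uu)^\top P^j(\cA r+G_uu).
\end{equation}
Comparison with $u=-\bar K^jr$ gives the first inequality in
\begin{equation}\label{chain}
\begin{aligned}
\gamma_{j+1}^2\cA_{j+1}^\top P^j\cA_{j+1}
&\preceq\frac{\gamma_{j+1}^2}{\gamma_j^2}(P^j-S^{j+1})\\
&\preceq P^j-\delta S^{j+1},
\end{aligned}
\end{equation}
and the second is \eqref{test} rearranged. Lemma~\ref{L3} now gives \eqref{inv} for $j+1$.

Since $\gamma_J\ge1$, $\cA_{\bar K}$ is Schur. In the coordinates $(r,w)$, the closed loop \eqref{rw} is block triangular with diagonal blocks $\cA_{\bar K}$ and $A_L$. It is therefore exponentially stable.

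To obtain $K$, take an inner-product norm $|\cdot|$ in which $\cA_{\bar K}$ is a strict contraction. Let $Nx$ be the solution of $\bar Mr=x$ of least norm; it is linear in $x$. By \eqref{inter}, $A-BK=\bar M\cA_{\bar K}N$. Hence, for $x\ne0$,
\[
|N(A-BK)x|\le|\cA_{\bar K}Nx|<|Nx|,
\]
which proves \eqref{goal}. Also $u+Kx=Kw-(\bar K-K\bar M)r$ decays exponentially.

For the last claim, let $\cN$ be any $\cA$-invariant subspace on which $H$ and $\bar K^0$ vanish. If the gain and the weight in an evaluation vanish on $\cN$, then so does $P$ by \eqref{series}, and so does $Y_1^\top=G_u^\top P\cA$. Inductively, $\bar Q_c$ and all $P^j$ and $\bar K^j$ vanish on $\cN$. If $\bar K^0=K^0\bar M$, we may take $\cN=\ker\bar M$, which gives $\bar K(I-N\bar M)=0$.

Proof of (b). If no $\varepsilon^*$ exists, there is a sequence of runs with the listed parameters fixed and $\varepsilon+\tau\to0$, each violating the conclusion. Pass to a subsequence along which $\gamma_1,\ldots,\gamma_{J-1}$ converge in $[\gamma_0,1]$ and $\gamma_J$ converges in $[1,\infty]$.

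We apply the induction of (a) to the limits. By Lemma~\ref{L2}(ii), the matrices accepted in Step~2 converge to a positive semidefinite solution of \eqref{lyap}, so \eqref{inv} holds for $j=0$. Suppose $j<J$ and $\bar K^j$ converges, with \eqref{inv} valid in the limit. The limiting pair is then regular, so the evaluations converge to the solution of \eqref{lyap}. This solution has $Y_2\succeq0$, so $\bar K^{j+1}$ converges too. The test \eqref{test} passes to the limit with $\tau=0$, and \eqref{chain} gives \eqref{inv} for $j+1$. If $\gamma_J\to\infty$, dividing the last test by $\gamma_J^2$ gives $P^{J-1}-S^J\preceq0$ in the limit, so the limit passes that test with $\gamma_J=1$.

Thus the returned gains converge to a gain with all the properties proved in (a), for some $N$. For this $N$, the conditions $\rho(\cA_{\bar K})<1$, $\rho(A-B\bar KN)<1$ and $\|\bar K(I-N\bar M)\|<\eta$ are open in $\bar K$. The conclusion therefore holds for all late runs, a contradiction. $\Box$

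The following remarks are not needed for Theorem~\ref{T1}.

\begin{remark}[Solvability]\label{R2}
In case (a) the algorithm can always proceed. Step~2 accepts any $\gamma_0$ with $\gamma_0\rho(\cA_0)<1$. For $v\in\ker\bar Q_c$, the Lyapunov equation of Step~2 gives $Hv=0$, $\bar K^0v=0$ and $\cA v\in\ker\bar Q_c$. We may thus take $\cN=\ker\bar Q_c$ above, so $P^j\preceq\kappa_j\bar Q_c\preceq\kappa_jS^{j+1}$ for some $\kappa_j>0$. Then \eqref{test} holds whenever $1<\gamma_{j+1}^2/\gamma_j^2\le1+(1-\delta)/\kappa_j$.

Since $\bar Q_c$ can be singular, a small error may break a test with $\tau=0$. For fixed $\tau>0$, Lemma~\ref{L2}(ii) shows that the scales of any finite error-free run pass the tests once $\varepsilon$ is small enough.
\end{remark}

\begin{remark}[Termination]
Like \cite[Thm.~1]{source}, Theorem~\ref{T1} concerns the returned gain; very small steps need never reach $1$. In case (a), with $\bar K^0=K^0\bar M$ or $x(0)=0$, the loop does stop if each step reaches $1$ or is the largest allowed.

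Suppose it does not. Summing \eqref{chain} along powers of $\gamma_{j+1}\cA_{j+1}$ gives $P^{j+1}\preceq P^j/\delta$. Insert this in the right side of \eqref{lyap} and use the minimality in \eqref{greedy}. For all $r,u$ and $r_+=\cA r+G_uu$, we get
\[
\delta\gamma_0^2\,r^\top P^{j+1}r\le r^\top(W+\bar Q_c)r+u^\top Ru+r_+^\top P^jr_+.
\]
Every $r$ can be steered into $\ker\bar Q_c$ in finitely many steps. If $\bar K^0=K^0\bar M$, steer $\bar Mr$ to zero. If $x(0)=0$, the samples $r(k)$ are reachable from zero and span the space, so $(\cA,G_u)$ is controllable. Iterating the inequality along such a path bounds $r^\top P^jr$ uniformly in $j$, because the final term vanishes. So the $\kappa_j$ in Remark~\ref{R2} can be taken constant, and $\gamma_j$ grows geometrically, a contradiction.
\end{remark}

\begin{remark}[Scope]
Regularity in (b) says that the error-free equation of Step~2 has a unique solution, which the approximation in \cite[Lem.~4]{source} also requires. That lemma likewise treats a fixed iteration index. We do not claim a threshold uniform in $J$. Nor do we relax Assumption~\ref{A2}, which is restrictive for several outputs because the filter state is then redundant; see \cite{mimo} for the continuous-time case.
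\end{remark}

\section{Examples}
Both examples satisfy Assumptions~\ref{A1} and \ref{A2}. They use a nilpotent $M_r$, $Q=R=1$, $\delta=1/2$, $\tau=0$ and $\bar K^0=0$.

\subsection{Tests on the Samples Are Not Sufficient}\label{ex1}
Take $x(0)=0$, $\gamma_0=1/4$ and
\[
A=\begin{bmatrix}0&1\\0&2\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix}.
\]
Then $\varepsilon=0$. In terms of $x=\bar Mr$, \eqref{lyap} and \eqref{improve} give
\[
r^\top\bar Q_cr=x_1^2+\tfrac1{12}x_2^2,\qquad r^\top P^0r=2x_1^2+\tfrac5{18}x_2^2,
\]
and $\bar K^1r=\frac{10}{293}x_2$. For $\gamma_1=1$, the left side of \eqref{test}, as a form, is at most $3x_2^2$, and the right side is at least $x_1^2$. Since $x(k)=[y(k),y(k+1)]^\top$, both tests hold at every sample if $|y(k+1)|<|y(k)|/2$ throughout the window.

Such data can satisfy Assumption~\ref{A2}. Because $u(k)=y(k+2)-2y(k+1)$, the outputs $y(2),y(3),\ldots$ can be chosen freely. For $k\ge4$, $z(k)\in\mathbb{R}^5$ is an invertible linear function of $y(k-2),\ldots,y(k+2)$. Hence the $15$ vectors $z(4),z(9),\ldots,z(74)$ are arbitrary. For $k_0=4$ and $k_s=75$, a maximal minor of $\cD$ is thus a nonzero polynomial in the outputs. It is nonzero somewhere in the nonempty open set just described.

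With these data and tests on the samples only, the algorithm may return $\bar K^1$. Yet $A-BK$ then has the eigenvalue $2-\frac{10}{293}>1$.

\subsection{The Reconstruction Error Cannot Be Arbitrary}
Take $A=B=C=1$, $x(0)=1$, $k_0=0$ and $\gamma_0=1/2$, so that $\bar M=H=[1\ 1]$. The inputs $1,0,0,10,60,0$ give the samples
\[
\begin{gathered}
z(0)=(0,0,1),\quad z(1)=(1,1,0),\quad z(2)=(0,2,0),\\
z(3)=(0,2,10),\ \ z(4)=(10,2,60),\ \ z(5)=(60,12,0).
\end{gathered}
\]
Only $w(0)$ is nonzero. The quadratic forms vanishing at the last five samples are the multiples of $u(u-5Hr)$. This form is nonzero at $z(0)$, so Assumption~\ref{A2} holds.

The evaluations succeed. Indeed, if $\psi\theta=0$, then \eqref{form} is such a multiple, which forces $P=0$. The sample $k=0$ then gives $Y_2=0$, and so $Y_1=0$. Substitution shows that \eqref{reg} is solved by
\[
P=hH^\top H,\quad Y_1=-\big(\tfrac{13}{2}h+10\big)H^\top,\quad Y_2=4h+4,
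\]
with $h=4/3$ in Step~2 and $h=28/9$ for $j=0$. Hence $\bar K^1=-\frac{34}{23}H$. Since $r(0)=0$, we have $W=H^\top H$, and
\[
P^0-S^1=\big(\tfrac79-(\tfrac{34}{23})^2\big)H^\top H\preceq0.
\]
So $\gamma_1=1$ passes the matrix test, although $A-BK=\frac{57}{23}>1$.

\section{Conclusion}
This note has reproved the stabilization theorem for output-feedback SPI, for every initial gain, under controllability, observability and the data rank condition. With matrix tests and error-free data, stability follows from the chain \eqref{chain} and the stability of the filter. A limit argument extends the result to small reconstruction error, for each fixed number of iterations and regular initial scale. The examples show that the conclusion can fail if the tests use only the samples or if the error is unrestricted.

\end{document}
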